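# Climbing by Averaging: Worst-Case Escape Times of FedAvg with Many Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion analyses of federated optimization predict that leaving a valley takes $\exp(\Theta(1/\gamma))$ steps, where $\gamma$ is the local learning rate. The prediction is derived for one local step per round. We determine how much of it survives with $K$ local steps, for FedAvg with a fixed number of identical clients and isotropic Gaussian gradient noise. Suppose the loss is smooth with curvature at least $-\lambda$, and the valley wall has no critical points. For $K\gamma\ge1$, the logarithm of the mean escape time is $\Omega(e^{-2\lambda K\gamma}/\gamma)$ whenever this quantity is at least $\log^2(1/\gamma)$. One fixed planar loss with exactly two local minima attains this order throughout that range, already with two clients. At $K=\lceil\log(1/\gamma)/(2\lambda\gamma)\rceil$, its escape time falls to $\exp(O(\log^2(1/\gamma)))$, while single-client and minibatch SGD still need $\exp(\Omega(1/\gamma))$ steps. FedAvg can therefore abandon a global minimum and settle in a spurious one. The example has a Lipschitz gradient but is not twice differentiable at the starting minimum. Such a collapse is impossible at a nondegenerate minimum.

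## 1. Introduction

Federated learning saves communication by letting clients take many local steps before their models are averaged [2]. Which minimum this procedure selects depends on how long it stays in each valley. Hou et al. [1] study this question with diffusion theory. They derive Kramers-type escape times for FedAvg and three server optimizers, including their adaptive momentum method FedAdamom. In each formula, the logarithm of the escape time is proportional to the barrier height divided by the learning rate. The derivation sets $K=1$ and treats this as costing no generality [1, Appendix B.1].

A natural guess is that local steps only interpolate between minibatch SGD and independent clients. The escape exponent would then change by at most a factor equal to the number of clients. This guess is false. Two clients that start on a ridge can descend on opposite sides, and their average can land *higher up the same ridge*. The noise needed to split them is exponentially small in the length of the round. Repeating this move lets FedAvg climb a barrier while its clients essentially only descend.

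Our contributions, in the Gaussian noise model of Section 3, are as follows.

- **A general lower bound.** Local steps can reduce the Kramers exponent of a valley wall by at most the factor $e^{-2\lambda K\gamma}$, as long as the reduced exponent dominates $\log(1/\gamma)$ (Theorem 1).
- **A matching example.** One planar loss attains this factor up to a constant. Consequently, $\log(1/\gamma)/(2\lambda\gamma)$ is the sharp number of local steps at which quasi-polynomial escape becomes possible (Theorem 2 and Corollary 1).
- **Consequences for minima selection.** On this loss, FedAvg with long rounds selects the second minimum however shallow it is (Theorem 3). FedAdamom obeys a corresponding finite-horizon bound on the probability of climbing above the barrier (Theorem 4).

## 2. Related Work

**Escape times.** The analysis in [1] builds on diffusion theories for SGD [3] and adaptive inertia [4]. Rigorous exponential escape laws go back to Freidlin and Wentzell [5]. Azizian et al. [6] give matching bounds of order $\exp(\Theta(1/\gamma))$ for discrete SGD. Those results concern a single trajectory, corresponding to $K=1$.

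**Local updates.** Glasgow et al. [7] give sharp convex bounds for FedAvg. Gu et al. [8] show that Local SGD tracks SGD for $O(1/\gamma)$ steps, and later drifts faster along a manifold of minimizers. Neither work treats barrier crossing. It is known empirically that averaging two trained models can raise the loss [2, 9]. Our example makes this effect accumulate over rounds.

**Interacting diffusions.** The closest mathematical work we know is by Berglund, Fernandez and Gentz [10]. They show that the barrier for $N$ coupled bistable particles changes from that of one particle to $N$ times that value as the coupling grows. Agazzi et al. [11] study exit times for a swarm with a modified energy. In our setting the drift is unmodified, and averaging alone takes the exponent arbitrarily far below the single-particle value.

The construction borrows the general idea of a ratchet [12]. The probabilistic tools are standard: exponential Lyapunov functions, Gaussian concentration and change of measure.

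## 3. Preliminaries

In round $t$, each of $s$ clients starts at $x^i_{t,0}=x_t\in\mathbb R^d$ and takes $K$ steps
$$x^i_{t,k+1}=x^i_{t,k}-\gamma\nabla f_i(x^i_{t,k})+\gamma\sigma\xi^i_{t,k},$$
where the $\xi^i_{t,k}$ are independent standard Gaussian vectors. FedAvg then sets
$$x_{t+1}=x_t+\Delta_t,\qquad \Delta_t=\frac1s\sum_{i=1}^s(x^i_{t,K}-x_t).$$
In the notation of [1], $\gamma=\eta_l$ and the global learning rate has its default value $1$. Unless stated otherwise, $f_i=f$ for every client. We fix $\sigma>0$ and write
$$\varepsilon=\gamma\sigma^2,\qquad h=K\gamma .$$

**Assumption 1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f+\frac\lambda2\|\cdot\|^2$ is convex, where $0<\lambda\le L$.

**Assumption 2.** The valley $D$ is a bounded connected component of $\{f<\ell_1\}$. The starting point satisfies $x_0\in D$ and $f(x_0)\le\ell_0<\ell_1$. There is no critical point in $\overline D\cap\{f\ge\ell_0\}$.

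Let $\Delta f=\ell_1-\ell_0$ and $\tau_D=\min\{t:x_t\notin D\}$. If $x_0$ is a minimum and the only critical point of its valley below the barrier, then $\Delta f$ can be taken arbitrarily close to the barrier height.

## 4. Escape Time with Local Updates

### 4.1. A Lower Bound for Every Smooth Loss

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $s\ge1$, $h_0>0$ and $0<\Delta'<\Delta f$. Let $\gamma\to0$ with $h\ge h_0$ and $\varepsilon e^{2\lambda h}\log(1/\varepsilon)\to0$. Then*
$$\mathbb P\Big(\tau_D\le\exp\Big\{\frac{2s\Delta'}{\varepsilon}\,e^{-2\lambda h}\Big\}\Big)\to0 .$$
*For $K=1$, the conclusion holds as $\gamma\to0$ with $e^{-2\lambda h}$ replaced by $1$.*

The last statement covers single-client and minibatch SGD, and gives the classical exponent. The convergence proof in [1] assumes $h\le1/(12L)$. For fixed $h$ in that range, Theorem 1 loses only a factor of at most $e^{1/6}$.

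### 4.2. A Matching Example

Call a smooth function $g:\mathbb R\to\mathbb R$ a *profile* if:

- $g(p)\le p^2/2$, with equality outside $[3,5]$;
- $g'$ has exactly two positive zeros $p_1<p_2$, both simple.

The profile will be the loss along the ray from the first minimum through the second.

**Theorem 2.** *For every profile $g$ there is a loss $f:\mathbb R^2\to\mathbb R$ with the following properties.*

1. *It satisfies Assumption 1 with $L=\lambda+4$. It has exactly two local minima, $a=0$ and $a'$, with $f(a)=0$ and $f(a')=g(p_2)$. Assumption 2 holds with $x_0=a$ and $a'\notin\overline D$.*
2. *There are constants $C,r_0,\gamma_0>0$, depending only on $f$ and $\sigma$, for which the following holds. Let $s\ge2$, $h\ge1$, $\gamma\le\gamma_0$ and $\sqrt\varepsilon\le r\le r_0$. Suppose $\sup\|\nabla f_i-\nabla f\|\le r$ for every client. Then, from any start $x$, the time $\tau=\min\{t:\|x_t-a'\|\le2\sqrt\varepsilon\}$ satisfies*
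$$\mathbb E_x\tau\le(1+\|x\|^2)\exp\Big\{\frac{Cs}{\varepsilon}\Big(e^{-2\lambda h}+r^2h\log\frac1r\Big)\Big\}.\tag{1}$$

The loss does not depend on $s$, $K$ or $\gamma$. For identical clients, take $r=\sqrt\varepsilon$. The exponent in (1) is then at most
$$\mathcal E:=Cs\Big(\frac{e^{-2\lambda h}}{\varepsilon}+h\log\frac1\varepsilon\Big).\tag{2}$$

**Corollary 1.** *Run FedAvg on this loss from $a$, with fixed $s\ge2$ and $\gamma\to0$.*

1. *If $h\ge1$ and $e^{-2\lambda h}/\varepsilon=\Omega(\log^2(1/\varepsilon))$, then*
$$\log\mathbb E\tau=\Theta\big(s\,e^{-2\lambda h}/\varepsilon\big).$$
2. *If $K=\lceil\theta\log(1/\gamma)/(2\lambda\gamma)\rceil$ for a fixed $\theta>0$, then*
$$\log\mathbb E\tau=\begin{cases}\Theta(\gamma^{\theta-1}),&\theta<1,\\ O(\log^2(1/\gamma)),&\theta\ge1.\end{cases}$$
3. *For each fixed $h\ge1$, the estimate in part 1 also holds for some $C^\infty$ Morse loss with the same $L$ and $\lambda$. Its implied constants do not depend on $h$.*

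For $\theta<1$, Theorem 1 gives $\log\mathbb E\tau_D=\Omega(\gamma^{\theta-1})$ for every loss satisfying the assumptions. Thus the threshold $\theta=1$ is sharp. If $g(p_2)<0$, then $a'$ is the global minimum. At the threshold, FedAvg finds it in quasi-polynomially many gradient steps, whereas both SGD baselines need exponentially many.

The next result shows that the example must be at least two-dimensional, and that its starting minimum cannot be nondegenerate.

**Proposition 1.** *Suppose Assumption 1 holds. Suppose also that, for some point $z$ and constants $\mu>0$ and $0<R_1<R_2$,*
$$\langle x-z,\nabla f(x)\rangle\ge\mu\|x-z\|^2\quad\text{whenever }R_1\le\|x-z\|\le R_2.$$
*There are $c,C>0$ such that, for small $\gamma$, all $K,n\ge1$ and $\|x_0-z\|\le R_1$,*
$$\mathbb P\big(\max_{t\le n}\|x_t-z\|>R_2\big)\le CsnKe^{-c/\varepsilon}.$$

The hypothesis holds around any nondegenerate minimum. In dimension one it follows from Assumption 2, with $z$ the midpoint of $D$ and both radii close to half its length.

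### 4.3. Minima Selection

**Theorem 3.** *Run FedAvg on the loss of Theorem 2 from $a$. Fix $s\ge2$ and $\rho>0$, and let $N=\lceil e^{\mathcal E}/\varepsilon\rceil$. There is a constant $h_1$ such that, as $\gamma\to0$ with $h_1\le h\le\varepsilon^{-1/2}$,*
$$\inf_{t\ge N}\mathbb P(\|x_t-a'\|\le\rho)\to1 .$$

Take $g$ to be $p^2/2$ with a narrow notch. Then $a$ is the global minimum and $f(a')>4$, and the notch can be arbitrarily shallow and sharp. FedAvg with identical clients nevertheless leaves $a$ and concentrates at $a'$.

### 4.4. Adaptive Momentum

With global learning rate $1$, FedAdamom [1] uses the coordinatewise update
$$x_{t+1}-x_t=\beta_{1,t}(x_t-x_{t-1})+(1-\beta_{1,t})\Delta_t .$$
Here $1-\beta_{1,t}$ is a moving average of $\Delta_t^2$, divided by its mean over the coordinates and clipped to a subinterval of $(0,1]$ with upper endpoint $1$.

**Theorem 4.** *Run FedAdamom on the loss of Theorem 2 from $a$, with zero initial moments, $s\ge2$, $h\ge1$ and small $\gamma$. For some $n\le C\log(1/\varepsilon)$,*
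$$\mathbb P\big(f(x_n)>g(p_1)\big)\ge\exp\Big\{-Cs\Big(\frac{e^{-2\lambda h}}{\varepsilon}+h\log\frac1\varepsilon+\log^3\frac1\varepsilon\Big)\Big\},$$
*where $C$ depends only on $f$ and $\sigma$.*

The value $g(p_1)$ is the highest loss on the segment from $a$ to $a'$. At $\theta=1$, FedAdamom exceeds it within logarithmically many rounds with probability at least $\exp(-O(\log^3(1/\gamma)))$.

## 5. Conclusion

In the worst case, local steps multiply the escape exponent of FedAvg by $\Theta(e^{-2\lambda K\gamma})$, until the escape time becomes quasi-polynomial. The reduction to $K=1$ therefore cannot hold uniformly in $K$.

The constants in our example are very large, so we make no claim about typical neural networks. We use isotropic noise, whereas [1] models the covariance by the Hessian. Theorem 4 bounds a probability and does not bound the mean escape time. We also leave open whether logarithmically long rounds can give polynomial, rather than quasi-polynomial, escape.

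# Supplementary Material

## A. Construction Details

### A.1. The Loss Function

Write $x=(u,v)$, and set
$$w=v/u,\qquad p=(u+v)/\sqrt2,\qquad q=(u-v)/\sqrt2 .$$
Fix two smooth even functions:

- a cutoff $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,4/5]$ and to $0$ on $[1,\infty)$;
- a slant $\psi$, zero on $[0,0.01]$, with $0\le\psi'\le0.1$ on $[0,\infty)$ and $\psi(0.04)\ge0.002$.

We first choose a small $\delta>0$ and then a large $A\ge100$. Put $\lambda=A-2$ and $f=H+G+B$, with the following three terms.

**A bowl with a ridge.** Let
$$H=\begin{cases}u^2+v^2-u|v|,&|v|\ge|u|/A,\\[2pt] u^2+v^2-\operatorname{sign}(u)\Big(\dfrac{Av^2}{2}+\dfrac{u^2}{2A}\Big),&|v|<|u|/A.\end{cases}$$
Values and gradients agree along the interfaces. Thus $H$ is $C^1$ and homogeneous of degree two. It satisfies $H\ge\|x\|^2/2$.

**Slanted grooves.** On the sector $S=\{u>0,\ |w|\le1/20\}$, let
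$$G=-3\delta u^2m\cos\phi,\qquad m=\chi(u/200)\chi(20w),\qquad\phi=\frac{\log u-\psi(w)}{\delta}.$$
Set $G=0$ elsewhere. The grooves carry a descending client outward.

**A second valley.** Let $B=(g(p)-p^2/2)\chi(q)$. Its support lies inside the wedge $T=\{p>0,\ |q|\le p/2\}$, which is disjoint from $S$. Let $a'$ be the point $(p,q)=(p_2,0)$.

Two formulas will be used repeatedly:
$$f=P(u)-\tfrac\lambda2v^2\quad\text{on }\{u>0,\ |w|\le1/A\},\tag{3}$$
$$H=\tfrac12p^2+\tfrac32q^2\quad\text{on }\{v\ge|u|/A\}.\tag{4}$$
Here $P(u)=(1-\frac1{2A})u^2-3\delta u^2\chi(u/200)\cos(\delta^{-1}\log u)$.

### A.2. Gradient Flow

Dots denote derivatives along $\dot x=-\nabla f(x)$.

**Lemma 1.** *There is $\delta\in(0,10^{-4}]$ such that the following hold for every $A\ge100$.*

1. *In $S$, we have $\frac{d}{dt}|w|\ge|w|$ when $|w|\le1/A$, and $\frac{d}{dt}|w|\ge1/2$ otherwise.*
2. *There are critical points $z_j=(u_j,0)$, indexed by integers $j\le J$, with $u_{j+1}=e^{2\pi\delta}u_j$ and $u_J\in[40,41]$.*
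3. *The flow from $(u_j,u_j/A)$ leaves $S$ within time $1/10$, with $u\ge u_j/2$. Before leaving, it reaches a point with $u\ge e^{4\pi\delta}u_j$.*

*Proof.* The loss is even in $v$ on $S$, so take $w\ge0$. For small $\delta$ we have $|P'(u)|\le6u$. When $w\le1/A$, formula (3) gives
$$\dot w=w(\lambda+P'(u)/u)\ge w.$$
For $1/A\le w\le1/20$, put $Z=3m\sin\phi$. Differentiation gives
$$\dot u/u=-(2-w)-Z(1+w\psi')+O(\delta),$$
$$\dot w=1-w^2+Z(\psi'+w+w^2\psi')+O(\delta),$$
with error constants independent of $A$. The term containing $Z$ in $\dot w$ has absolute value at most $0.451$. Hence, for small $\delta$,
$$1/2\le\dot w\le3/2,\qquad|\dot u/u|\le6.\tag{5}$$
This proves part 1.

On the axis, for $0<u\le160$,
$$P'(u)/u=2-1/A+3\sin\phi-6\delta\cos\phi.\tag{6}$$
This is negative at $\phi=-\pi/2$ and positive at $\phi=0$. Choose a zero $\phi_*$ between them, and set $u_j=e^{\delta(\phi_*+2\pi j)}$. Since $e^{2\pi\delta}<41/40$, some $u_J$ lies in $[40,41]$. This proves part 2.

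By (5), the flow in part 3 leaves $S$ within time $1/10$. Until then $u\in[u_j/2,2u_j]$, so $m=1$ while $w\le0.04$. In that range, at $\phi=2\pi j-\pi/2$ we would have $Z=-3$ and
$$\delta\dot\phi=\dot u/u-\psi'\dot w\ge1-0.15-O(\delta)>0.$$
The phase starts above $2\pi j-\pi/2$, so it stays above that value. When $w=0.04$,
$$\log u=\delta\phi+\psi(0.04)\ge\log u_j-\pi\delta/2+0.002\ge\log u_j+4\pi\delta.\qquad\square$$

**Lemma 2.** *For large $A$, part 1 of Theorem 2 holds. Moreover, $f\ge\|x\|^2/2-C$ and $\langle x,\nabla f(x)\rangle\ge\|x\|^2-C$.*

*Proof.* The term $G$ is $u^2$ times a function of $(\log u,w)$ with bounded derivatives. Thus $G+B$ is $C^1$, is compactly supported, and has a Hessian bounded independently of $A$. The two inequalities follow, since $\langle x,\nabla H\rangle=2H$.

Outside the cones $|v|<|u|/A$, the eigenvalues of $\nabla^2H$ are $1$ and $3$. In the right cone, $\nabla^2f=\operatorname{diag}(P'',2-A)$. In the left cone, $\nabla^2f=\operatorname{diag}(2+1/A,2+A)$. For large $A$, all eigenvalues therefore lie in $[-\lambda,\lambda+4]$. As $\nabla f$ is continuous and piecewise smooth, Assumption 1 follows.

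We next locate the critical points other than the origin.

- In $S$, they lie on the axis by Lemma 1. By (3), none is a local minimum.
- In $T$, we have $q\,\partial_qf\ge3q^2$, because $g\le p^2/2$ and $q\chi'(q)\le0$. The only critical points are the saddle $(p,q)=(p_1,0)$ and the nondegenerate minimum $a'$.
- Elsewhere there are none, since $\langle x,\nabla f\rangle=2H>0$.

For $\|x\|\le3$, we have $f\ge(1/2-3\delta)\|x\|^2$. So the origin is a strict local minimum, and its component of $\{f<1\}$ lies in $\{\|x\|<2\}$. Expression (6) has finitely many zeros per period. The critical values in this ball can thus accumulate only at $0$. Any interval $[\ell_0,\ell_1]\subset(0,1)$ that avoids them gives Assumption 2. $\square$

**Lemma 3.** *For each $M$ there is $C$ such that the following holds for small $r$. From every $x$ with $\|x\|\le M$, there is a bounded path to $a$ or $a'$ of duration at most $C\log(1/r)$. It follows the gradient flow except for at most three jumps, each of size at most $Cr$. From $z_J$, the path can be chosen to end at $a'$.*

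*Proof.* The loss decreases along the flow, so Lemma 2 keeps all the paths below in a fixed bounded set.

If $x\in S$ and $|w|<r$, jump to $(u,ru)$. By Lemma 1, the flow leaves $S$ within time $\log(1/r)+1/10$ and never returns. Outside $S\cup T$, we have $\frac d{dt}\|x\|^2\le-2\|x\|^2$. Within time $C\log(1/r)$, the path therefore either comes within $r$ of $a$ or enters $T$.

The wedge $T$ is forward invariant, because (4) makes $|q|/p$ decrease on its boundary. Inside it, $|q|$ decays at rate at least $3$. After bounded time $|q|\le4/5$, and from then on
$$\dot p=-g'(p),\qquad\dot q=-3q.$$
Jump by at most $r$ to ensure $|p-p_1|\ge r$. The zeros of $g'$ are simple, so after time $C\log(1/r)$ the path is within $r$ of $a$ or $a'$. A last jump reaches that minimum.

From $z_J$, the first jump and (3) lead to $(u_J,u_J/A)$. By Lemma 1, the path exits $S$ at a point with $p_*\ge20/\sqrt2$ and $0<q_*<p_*$. By (4), it reaches $p=5$ with
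$$q=q_*(5/p_*)^3\le125/p_*^2<4/5.$$
It then converges exponentially to $a'$. $\square$

## B. Diffusion Dynamics

### B.1. Following a Prescribed Path

In this subsection, $f$ is the loss of Section A. A *plan* consists of paths $\varphi^1,\dots,\varphi^s$ with a common start. They are absolutely continuous within each round of duration $h$, and are replaced by their average at the end of each round. The *action* of a plan is
$$\mathcal A=\sum_i\int\|\dot\varphi^i+\nabla f(\varphi^i)\|^2\,dt.$$
Adding a function $\zeta$ to one path increases the square root of its action by at most
$$\|\dot\zeta\|_{L^2}+L\|\zeta\|_{L^2}.\tag{7}$$
In particular, a jump $b$ at time $t_0$ can be removed by subtracting $(1-(t-t_0))_+b$ for $t\ge t_0$. This adds at most $(1+L)\|b\|$ to the square root of the action.

**Lemma 4.** *Consider an $n$-round plan from $x_0$ to $z$ that stays in a fixed bounded set. Suppose $r\ge\sqrt\varepsilon$ and $\sup\|\nabla f_i-\nabla f\|\le r$ for all $i$. For small $\gamma$, FedAvg satisfies*
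$$\mathbb P(\|x_n-z\|\le2\sqrt\varepsilon)\ge\tfrac14\exp\{-C(\mathcal A+sr^2nh)/\varepsilon\}.$$

*Proof.* Index all local steps by $k<nK$, and stack the client iterates as $y_k\in\mathbb R^{2s}$. Let $\Pi_k$ be the averaging projection on the last step of a round, and the identity otherwise. The plan sampled at times $k\gamma$ obeys
$$\varphi_{k+1}=\Pi_k(\varphi_k-\gamma\nabla f(\varphi_k)+d_k),$$
where $d_k$ is the defect before averaging. Smoothness gives
$$\|d_k^i\|\le(1+L\gamma)\int_{k\gamma}^{(k+1)\gamma}\|\dot\varphi^i+\nabla f(\varphi^i)\|\,dt+C\gamma^2.$$
By Cauchy–Schwarz, $\sum_k\|d_k\|^2/\gamma\le8\mathcal A+Cs\gamma^2nh$.

Put $e_k=y_k-\varphi_k$. Define a law $\mathbb Q$ under which $\sigma\xi_k=\sigma\tilde\xi_k+b_k$, where the $\tilde\xi_k$ are independent standard Gaussians and
$$b_k^i=\nabla f_i(y_k^i)-\nabla f(\varphi_k^i)-e_k^i+d_k^i/\gamma.$$
Under $\mathbb Q$,
$$e_{k+1}=\Pi_k\big((1-\gamma)e_k+\gamma\sigma\tilde\xi_k\big),\qquad e_0=0.$$
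Hence $\mathbb E_{\mathbb Q}\|e_k\|^2\le2s\varepsilon$. At the final time, every block of $e_k$ equals $x_n-z$. By Markov's inequality, the event $F$ in the lemma has $\mathbb Q(F)\ge1/2$.

The chain rule for relative entropy, together with $\gamma^2\le\varepsilon\le r^2$, gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac\gamma{2\varepsilon}\sum_k\mathbb E_{\mathbb Q}\|b_k\|^2\le\frac C\varepsilon(\mathcal A+sr^2nh).$$
Data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(F)\log(1/\mathbb P(F))-\log2$, which completes the proof. $\square$

**Lemma 5.** *For $s\ge2$, $h\ge1$ and $j<J$, there is a one-round plan from $z_j$ to $z_{j+1}$ with action at most $Csu_j^2e^{-2\lambda h}$. These plans lie in a fixed bounded set.*

*Proof.* Let $s'=2\lfloor s/2\rfloor$ and
$$u^*=u_j+\frac{s}{s'}(u_{j+1}-u_j).$$
Since $s/s'\le3/2$, we have $u^*\le e^{4\pi\delta}u_j$. By Lemma 1 and continuity, the flow from $(u_j,u_j/A)$ reaches a point $(u^*,v^*)\in S$ at some time $t_*\le1/10$.

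At the start of the round, let $s'/2$ clients jump to each of the two points
$$\big(u_j,\ \pm(u_j/A)e^{-\lambda(h-t_*)}\big)$$
and then follow the flow. If $s$ is odd, the remaining client rests at $z_j$. By (3) and symmetry, the moving clients finish at $(u^*,\pm v^*)$. The average of all clients is exactly $z_{j+1}$. Removing the initial jumps with (7) gives the action bound. $\square$

### B.2. Proof of Theorem 1

*Proof.* We first bound an exponential moment over one round, then establish a drift, and finally sum over rounds. Constants may depend on $f,D,s,\sigma,h_0$ and the fixed parameters introduced below, but not on $\gamma$ or $K$.

For $\kappa\in(0,1)$, put
$$\Lambda=e^{2\lambda h},\qquad\alpha=\frac{2s\kappa}{\varepsilon\Lambda},\qquad\nu^2=\frac{\varepsilon(\Lambda-1)}{2\lambda}.$$
The hypothesis implies $\nu\to0$, $\alpha\to\infty$ and $\log K=o(\alpha)$.

**Step 1: one round.** Start a round at $x$. Write $y_k^i$ for the local iterates, $\bar y_k$ for their average, and $\hat y_k$ for noiseless gradient descent from $x$. Define
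$$R_k^2=\sum_i\|y_k^i-\hat y_k\|^2,\qquad W_k=f(\bar y_k)-f(x).$$
For $\gamma L\le1$, the gradient step is $(1+\gamma\lambda)$-Lipschitz. Also,
$$\gamma^2\sigma^2\sum_{j<K}(1+\gamma\lambda)^{2j}\le\nu^2.$$
It follows that $R_k$ is a $\nu$-Lipschitz function of the noise and that $\mathbb ER_k^2\le sd\nu^2$. A $\nu$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\nu t$ with probability at most $e^{-t^2/2}$ [13, Theorem 5.6]. Hence
$$\mathbb P\big(R_k>\nu(\sqrt{sd}+t)\big)\le e^{-t^2/2},\qquad\mathbb Ee^{\kappa R_k^2/(2\nu^2)}\le C.\tag{8}$$

For one local step from $y$ to $y^+$, smoothness gives
$$f(y^+)-f(y)\le-\gamma(1-L\gamma)\|\nabla f(y)\|^2+\gamma\sigma\langle\nabla f(y),\xi\rangle+L\gamma\varepsilon\|\xi\|^2.$$
A Gaussian integral then bounds $\mathbb E\exp\{2\kappa(f(y^+)-f(y))/\varepsilon\}$ by
$$(1-4\kappa L\gamma)^{-d/2}\exp\Big\{-\frac{2\kappa\gamma}{\varepsilon}\Big(1-L\gamma-\frac{\kappa}{1-4\kappa L\gamma}\Big)\|\nabla f(y)\|^2\Big\}.$$
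For small $\gamma$, this is at most $e^{4Ld\gamma}$. Iterating and using independence of the clients,
$$\mathbb E\exp\Big\{\frac{2\kappa}\varepsilon\sum_i(f(y_k^i)-f(x))\Big\}\le e^{4Ldsh}.\tag{9}$$

Convexity of $f+\frac\lambda2\|\cdot\|^2$ gives $f(\bar y_k)\le\frac1s\sum_if(y_k^i)+\frac{\lambda}{2s}R_k^2$. Equivalently,
$$\alpha W_k\le\frac1\Lambda\cdot\frac{2\kappa}\varepsilon\sum_i(f(y_k^i)-f(x))+\Big(1-\frac1\Lambda\Big)\frac{\kappa R_k^2}{2\nu^2}.$$
The ratio $h/\Lambda$ is bounded. Hölder's inequality, (8) and (9) therefore yield
$$\mathbb Ee^{\alpha W_k}\le C\qquad(k\le K).\tag{10}$$

**Step 2: drift on the wall.** Let $x\in D$ with $f(x)\ge\ell_0$. The gradient norm is bounded below on this set. Noiseless descent stays in $D$, because $f$ does not exceed its previous value along any step. Each step lowers $f$ by at least $\gamma\|\nabla f(\hat y_k)\|^2/2$, and
$$\|\nabla f(\hat y_k)\|\ge(1-\gamma L)^k\|\nabla f(x)\|.$$
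Since $h\ge h_0$, we obtain $f(\hat y_K)\le f(x)-2c$ for a constant $c>0$. By (8) and $\nu\to0$, it follows that $\mathbb P(W_K>-c)\to0$, uniformly in $x$.

Apply (10) with some $\kappa'\in(\kappa,1)$. Hölder's inequality gives, for small $\gamma$,
$$\mathbb Ee^{\alpha W_K}\le e^{-\alpha c}+C\,\mathbb P(W_K>-c)^{1-\kappa/\kappa'}\le\tfrac12.\tag{11}$$

**Step 3: many rounds.** Fix $\ell\in(\ell_0,\ell_1)$. The set $D'=D\cap\{f\le\ell\}$ is a compact subset of $D$. Let $\tau'\le\tau_D$ count the rounds up to and including the first one in which some $\bar y_k$ leaves $D'$. Put
$$U_t=\mathbb E\big[e^{\alpha f(x_t)};\ \tau'>t\big].$$
By (10) and (11), $U_{t+1}\le U_t/2+Ce^{\alpha\ell_0}$. Thus $U_t\le Ce^{\alpha\ell_0}$ for every $t$.

At the first exit from $D'$, either the loss exceeds $\ell$, or the average moves at least $\operatorname{dist}(D',D^c)$ in one step. A step from $D'$ has length at most $\gamma(C+LR_k+\sigma\|\bar\xi_k\|)$. By (8), the second alternative has probability at most $Ce^{-c/\gamma^2}$ per step. Markov's inequality and (10) now give
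$$\mathbb P(\tau'=t+1)\le CKU_te^{-\alpha\ell}+CKe^{-c/\gamma^2}\le CKe^{-\alpha(\ell-\ell_0)}.$$
Choose $\kappa$ and $\ell$ with $\kappa(\ell-\ell_0)>\Delta'$. Summing over $t$ and using $\log K=o(\alpha)$ proves the first claim.

For $K=1$, FedAvg is a single SGD trajectory with $\varepsilon$ replaced by $\varepsilon/s$. Group its steps into blocks of length $\lceil1/\gamma\rceil$. Applied to this trajectory, (9) directly gives (10) with $\alpha=2s\kappa/\varepsilon$. Steps 2 and 3 apply unchanged and control every step within a block. $\square$

### B.3. Proof of Theorem 2

*Proof.* Part 1 is Lemma 2. For part 2, we show that the iterates return to a bounded set and then construct a cheap plan from every point of that set.

**Step 1: return to a bounded set.** By Lemma 2, for $r\le1$ and small $\gamma$, a local step satisfies
$$\mathbb E\|y^+\|^2\le(1-\gamma)\|y\|^2+C_0\gamma.$$
Averaging does not increase the mean squared norm. Therefore
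$$\mathbb E_x\|x_t\|^2\le e^{-th}\|x\|^2+C_0.\tag{12}$$
Set $M^2=2C_0+2$.

**Step 2: a plan from any $\|x\|\le M$.** All clients first follow the path of Lemma 3. If it ends at $a'$, they remain there. Otherwise they proceed as follows.

1. They jump from $a$ to a point $z_j$ with $u_j\in[r,2r]$, and rest there through one full round.
2. They climb to $z_J$ using Lemma 5. This takes $O(\log(1/r))$ rounds.
3. They follow the path of Lemma 3 from $z_J$ to $a'$.

Remove the jumps of the common paths using (7), and add rest at $a'$ so that all plans have the same length $n\le C\log(1/r)$. The common paths have a bounded number of jumps, each of size at most $Cr$. The sum $\sum_{j<J}u_j^2$ is a convergent geometric series. Hence
$$\mathcal A\le Cs(e^{-2\lambda h}+r^2).$$
By Lemma 4, $\mathbb P_x(\tau\le n)\ge\pi_0$, where
$$\pi_0=\tfrac14\exp\Big\{-\frac{Cs}\varepsilon\Big(e^{-2\lambda h}+r^2h\log\frac1r\Big)\Big\}.$$

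**Step 3: repeated attempts.** Observe the process every $n$ rounds. Define a potential equal to $\|x\|^2+(C_0+1)/\pi_0$ before time $\tau$, and to zero from then on. Before $\tau$, its conditional mean falls by at least $1$ per block. Outside the ball of radius $M$, this follows from (12). Inside the ball, it follows from (12) and Step 2. Thus
$$\mathbb E_x\tau\le n\big(\|x\|^2+(C_0+1)/\pi_0\big).$$
Since $r^2\ge\varepsilon$ and $h\ge1$, the prefactors can be absorbed into the exponent. This gives (1). $\square$

### B.4. Proof of Corollary 1

*Proof.* For small $\gamma$, we have $\tau\ge\tau_D$.

The hypothesis of part 1 implies that of Theorem 1. It also implies $h=O(\log(1/\varepsilon))$, so the second term of (2) is at most a constant times the first. This proves part 1.

For part 2, substitute $e^{-2\lambda h}=(1+o(1))\gamma^\theta$ into Theorem 1 and (2).

For part 3, choose a small $r$ with $r^2h\log(1/r)\le e^{-2\lambda h}$. Mollify $f$ and add a small generic linear function. By Sard's theorem, this gives a smooth Morse loss whose gradient is uniformly within $r$ of $\nabla f$. Both operations preserve $L$ and $\lambda$. For small $r$, Assumption 2 holds with the middle half of $[\ell_0,\ell_1]$. Theorem 1 and (1) give the two bounds. $\square$

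### B.5. Proof of Proposition 1

*Proof.* Translate so that $z=0$. Let $\kappa=\mu/4$ and $\Psi(y)=\exp(\kappa\|y\|^2/\varepsilon)$. A Gaussian integral gives
$$\mathbb E\Psi(y^+)=(1-2\kappa\gamma)^{-d/2}\exp\frac{\kappa\|y-\gamma\nabla f(y)\|^2}{\varepsilon(1-2\kappa\gamma)}.$$
For $\|y\|\le R_1$, this is at most $Ce^{\kappa R_1^2/\varepsilon}$.

For $R_1\le\|y\|\le R_2$ and small $\gamma$, we have $\|y-\gamma\nabla f(y)\|^2\le(1-\gamma\mu)\|y\|^2$. Hence
$$\mathbb E\Psi(y^+)\le\Psi(y)\exp\Big\{\frac{\gamma\mu}2\Big(d-\frac{\kappa\|y\|^2}\varepsilon\Big)\Big\}\le\Psi(y).$$

Since $\Psi$ is convex, averaging does not increase $\sum_i\Psi(y^i)$. Stop this sum when a client first leaves the ball of radius $R_2$. After $nK$ steps, its mean is at most $s(1+CnK)e^{\kappa R_1^2/\varepsilon}$. Markov's inequality gives the claim with $c=\kappa(R_2^2-R_1^2)$. $\square$

### B.6. Proof of Theorem 3

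*Proof.* The minimum $a'$ is nondegenerate. Proposition 1 therefore applies there with a small $R_2\le\rho$ and $R_1=R_2/2$. Let $c$ be its constant. Choose $h_1\ge1$ such that $Cse^{-2\lambda h_1}\le c/2$, with $C$ as in (2). Since $h\le\varepsilon^{-1/2}$,
$$\log(NK)\le(c/2+o(1))/\varepsilon.$$

Fix $t\ge N$. By (12), $\mathbb E\|x_{t-N}\|^2\le C_0$. By (1) and Markov's inequality, the process comes within $2\sqrt\varepsilon$ of $a'$ during $[t-N,t]$, except with probability at most $(1+C_0)\varepsilon$.

By the strong Markov property and Proposition 1, it then remains within $R_2$ of $a'$ for $N$ rounds, except with probability at most $CsNKe^{-c/\varepsilon}$. Both error bounds tend to zero uniformly in $t$. $\square$

### B.7. Proof of Theorem 4

*Proof.* Choose $j_0$ with $u_{j_0+1}-u_{j_0}\in[6\sqrt\varepsilon,7\sqrt\varepsilon]$. Then $u_{j_0}\le C\sqrt\varepsilon$ and $n:=J-j_0\le C\log(1/\varepsilon)$. Write $x_t=(x_t^u,x_t^v)$. For $t<n$, let $F_t$ be the event
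$$\big\|x_t+\Delta_t-(u_{j_0+t+1},\,x_t^v)\big\|\le2\sqrt\varepsilon.$$

**Step 1: the server follows the ridge.** We show by induction that, on $F_0\cap\dots\cap F_t$,
$$|x_{t+1}^u-u_{j_0+t+1}|\le2\sqrt\varepsilon,\qquad|x_{t+1}^v|\le2(t+1)\sqrt\varepsilon.\tag{13}$$
We have $x_t^u\le u_{j_0+t}+2\sqrt\varepsilon$, by the induction hypothesis or because $x_0=0$. Hence $F_t$ gives
$$\Delta_t^u\ge2\sqrt\varepsilon\ge|\Delta_t^v|.$$
The same inequality holds in all earlier rounds. The second-moment estimate of the $u$-coordinate is therefore at least the mean over the two coordinates, and its momentum coefficient is clipped to zero. This proves the first bound in (13).

The increment in the $v$-coordinate is a convex combination of $0,\Delta_0^v,\dots,\Delta_t^v$. Its absolute value is at most $2\sqrt\varepsilon$, which proves the second bound.

**Step 2: probability of these events.** Condition on a history in $F_0\cap\dots\cap F_{t-1}$, and put $j=j_0+t$. To each path of Lemma 5, at time $t'\in[0,h]$, add
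$$(1-t')_+(x_t-z_j)+(t'-h+1)_+(0,x_t^v).$$
This gives a one-round plan from $x_t$ to $(u_{j+1},x_t^v)$. By (7) and (13), its action is at most $Cs(u_j^2e^{-2\lambda h}+n^2\varepsilon)$.

The local updates are the same as in FedAvg, so Lemma 4 applies to $x_t+\Delta_t$ with $r=\sqrt\varepsilon$. The conditional probability of $F_t$ is at least
$$\exp\{-Cs(u_j^2e^{-2\lambda h}/\varepsilon+n^2+h)\}.$$
Multiplying over $t<n$ gives the stated probability.

On the intersection of these events, $\|x_n-z_J\|\le Cn\sqrt\varepsilon$, which tends to zero. Since $f(z_J)>1000$ and $g(p_1)\le25/2$, we conclude that $f(x_n)>g(p_1)$ for small $\gamma$. $\square$
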